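# The Noise Ceiling of Statistical Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much label noise can a hypothesis class tolerate before an untrusted prover stops saving examples? Chen showed that verifying a rule on finitely many Gaussian projections under Massart noise costs $O(1)$, $\Theta(\sqrt d)$ or $\Theta(d)$ examples, and located the transitions for halfspaces. We determine how late these transitions can occur.

At noise $1/4$, every nonconstant rule costs $\Theta(d)$. At every smaller noise level, an explicit oscillating rule has a dimension-independent verifier. A rule can outlast halfspaces only if its perimeter is infinite.

We then drop rotation invariance. Above noise $1/4$, every class under every known feature law needs $\Omega(\sqrt H)$ examples, where $H$ is its metric entropy. Above an explicit constant $\eta_\star\approx0.2872$, every class of Gaussian projection rules needs $\Omega(H)$ examples, whatever constraints are placed on the projection. This is the order of learning without a prover. Both noise constants are optimal. The bounds hold at small fixed accuracy, against arbitrary interaction and improper outputs.

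## 1 Introduction

A prover supplies a predictor, and a verifier wants to confirm from a few private examples that nothing in a comparator class is much better. Without label noise, the verifier only has to see that the predictor makes almost no errors. With noise, the observed errors could be random or could be mistakes that a competitor corrects.

Chen [Che26] resolved this problem for each fixed rule of a few Gaussian projections. For halfspaces, verification is dimension independent up to noise $\eta_c\approx0.1195$ and sublinear up to a second threshold $\eta_\dagger<2\eta_c$. Every rule has such a pair of thresholds. We ask which rules make them largest, and whether there is a noise level that no class survives.

### 1.1 Sharp ceilings and their consequences

**Theorem 1.1 (Noise ceilings, informal).** *Require completeness under Massart noise $\eta$ and soundness for arbitrary labels. Let $H$ be the metric entropy of the class at a fixed scale. At sufficiently small fixed accuracy, the private sample cost is as follows.*

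| Comparator classes | Ceiling on $\eta$ | Above it, every class costs | Below it, some class with $H\to\infty$ costs |
|---|---|---|---|
| All rotations of a nonconstant Gaussian projection rule | $1/4$ | $\Theta(d)$ | $O(1)$ |
| Arbitrary classes under any known feature law | $1/4$ | $\Omega(\sqrt H)$ | $O(1)$ |
| Arbitrary sets of Gaussian projection rules from a fixed totally bounded family | $\eta_\star$ | $\Omega(H)$ | $O(\sqrt H)$ |

The rows are Theorems 3.1, 4.1 and 5.1. The last constant is

$$\eta_\star=\tfrac14+\overline\Phi(z_\star)\approx0.2872,\qquad \varphi(z_\star)=\varphi(0)-\varphi(\Phi^{-1}(3/4)),\quad z_\star>0. \tag{1.1}$$

**Roughness is what allows high noise.** Halfspaces maximize both thresholds among rules of finite Gaussian perimeter. The chirp

$$f_a(u)=(-1)^{\lfloor|a/u|^a\rfloor}$$

does better for large $a$. At noise $0.24$, halfspaces need $\Theta(d)$ examples, while $f_{1000}$ needs $O(1)$. Among rules with noise sensitivity $O(t^s)$, the best threshold is $1/4-\Theta(s)$.

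**Constraining the projection does not remove the ceiling.** The third row allows sparse directions, low-rank weight matrices, norm constraints and arbitrary lists of frames. Above $\eta_\star$, a prover saves at most a constant factor for each of them, up to a constant rescaling of the accuracy.

### 1.2 Relation to prior work

Goldwasser, Rothblum, Shafer and Yehudayoff introduced PAC verification and constructed particular classes for which it saves little [GRSY21]. The closest general lower bounds are these.

| Work | Classes | Completeness | Soundness | Lower bound |
|---|---|---|---|---|
| [MS26] | All | All laws | All laws | Square root of VC dimension |
| [BDFP26] | All | Fixed feature law, all labels | All laws | In terms of Rademacher complexity |
| [Che26] | All rotations of fixed rules | Massart | Gaussian features | $\sqrt d$ or $d$, if a conditional program is positive |
| This work | All | Massart, $\eta>1/4$ | Fixed feature law | $\sqrt H$; $H$ for projection rules if $\eta>\eta_\star$ |

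The conditional programs, their duals and the solution for a half-line are from [Che26]. That paper evaluates them for halfspaces, slabs and orthogonal Boolean compositions. Its Proposition C.8 already rules out dimension-independent verification above $1/4$ when all rotations are allowed. We strengthen that $\Omega(\sqrt d)$ bound to $\Omega(d)$, prove that $1/4$ is optimal, and remove the need for a uniformly random frame.

Simulating the honest prover at a known null is due to [MS26], and we use the validation-free form in [Che26, Lemma F.12]. The mixture second-moment method is classical [IS03]; see [APV26] for Gaussian mean detection over general sets. The averaging that produces $1/4$ in Section 4 is the one behind Plotkin's bound for binary codes [Plo60]. Our prior is a Gaussian posterior, as in the measure decompositions of [Eld20, EAM22], taken at the most likely observation. We also use subadditivity of rotation sensitivity [KO12]. The main new tools are two Gaussian allocation inequalities, Lemmas 3.2 and 5.2.

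## 2 Model and Preliminaries

Fix a known feature law and a class $\mathcal H$ of $\pm1$ predictors. Write $R(h)$ for risk and $\Delta(g,h)=\mathbb P(g(X)\ne h(X))$. An output is *correct* if its risk is at most $\inf_{\mathcal H}R+\varepsilon$. A verifier may reject, and must meet two requirements.

- *Soundness.* For every conditional label law and every prover, an incorrect output has probability at most $1/4$.
- *Completeness.* If $\mathbb P(Y\ne h_*(X)\mid X)\le\eta$ for some $h_*\in\mathcal H$, an honest prover with independent examples causes a correct output with probability at least $3/4$.

Let $m_V(\mathcal H,\eta,\varepsilon)$ be the least worst-case number of private examples. It is nondecreasing in $\eta\in(0,1/2)$. Let $H(r)$ be the natural logarithm of the largest size of a subset of $\mathcal H$ with pairwise disagreements at least $r$. Empirical risk minimization over a net needs no prover and gives $m_V=O((1+H(\varepsilon/2))/\varepsilon^2)$.

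**Projection classes.** Let $X\sim N(0,I_d)$. For a family $\mathcal F$ of Borel rules $\mathbb R^k\to\{\pm1\}$, totally bounded in Gaussian disagreement, put

$$\mathcal H_{\mathcal F,d}=\{x\mapsto f(W^\top x):f\in\mathcal F,\ W^\top W=I_k\}.$$

We write $\varphi,\Phi$ for the standard Gaussian density and distribution function, put $\overline\Phi=1-\Phi$, and identify sets with their indicators. For standard Gaussian $G$, an *allocation* is a function $e(G)\in[0,1]$ with mean $\eta$. Let $M_{0,\eta}(D)$ be the maximum of $\mathbb E[eD]$ over allocations, and let $M_{1,\eta}(D)$ be the maximum subject also to $\mathbb E[eG]=0$. The concealed gain is

$$\Psi_{j,\eta}(D)=2M_{j,\eta}(D)-\mathbb P(D)=\max_e\mathbb E[(2e-1)D].$$

It is $1$-Lipschitz in $D\in L^1$, and $M_{0,\eta}(D)=\min\{\eta,\mathbb P(D)\}$. For a rule $f$, a contraction $A$ and $U\sim N(0,I_k)$, Chen's programs are

$$J_j(A;\eta)=\mathbb E_U\,\Psi_{j,\eta}\big(\{g:f(A^\top U+(I-A^\top A)^{1/2}g)\ne f(U)\}\big).$$

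We use four results from [Che26].

**(F1) Classification (Theorem 3.1; Sections A.3 and A.8).** At fixed accuracy, the rotations of $f$ cost $O(1)$ if $J_0\le0$ for all $A$, $O(\sqrt d)$ if $J_1\le0$ for all $A$, and $O(d)$ always. At small fixed accuracy, a positive value of $J_0$ forces $\Omega(\sqrt d)$ and a positive value of $J_1$ forces $\Omega(d)$. Each $J_j$ is continuous in $A$, and is nondecreasing and Lipschitz in $\eta$.

**(F2) Duality (Lemma A.2).** Both the maximum defining $M_{1,\eta}$ and the minimum in
$$M_{1,\eta}(D)=\min_{\alpha\in[0,1],\,\gamma}\{\eta\alpha+\mathbb E(D-\alpha-\gamma\cdot G)_+\}$$
are attained. A jointly Borel family of sets has jointly Borel feasible allocations within any prescribed distance of the optimum.

**(F3) Continuity (Lemma A.6).** There is a nondecreasing $\omega_{\mathcal F}$ with $\omega_{\mathcal F}(0+)=0$ such that, in every dimension, for $f,g\in\mathcal F$ and orthonormal frames $W,W'$,
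$$\mathbb P(f(W^\top X)\ne g(W'^\top X))\le\Delta(f,g)+\omega_{\mathcal F}(\|W-W'\|_F).$$

**(F4) Contraction (Lemma B.3).** Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $K$. If $b$ is orthogonal to all affine functions, then $|\mathbb E[b(G)b(G')]|\le\|K\|_{\rm op}^2\|b\|_2^2$.

## 3 The Ceiling for Unconstrained Projections

Let $\eta_j(f)$ be the supremum of the noise levels at which $J_j\le0$ for all $A$, or zero if there are none. By (F1), $\eta_0(f)\le\eta_1(f)$ are the levels at which constant and sublinear verification end. Let $\nu(t)$ be the probability that $f$ disagrees on two standard Gaussian vectors with correlation $e^{-t}$.

**Theorem 3.1 (Extremal noise thresholds).** *Let $f:\mathbb R^k\to\{\pm1\}$ be Borel and not almost everywhere constant.*

1. *$\eta_1(f)<1/4$.*
2. *If $\nu(t)=O(t^s)$ as $t\downarrow0$, then $\eta_1(f)\le1/4-s/800$.*
3. *If $f$ has finite Gaussian perimeter, then $\eta_0(f)\le\eta_c$ and $\eta_1(f)\le\eta_\dagger$.*
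4. *For $a\ge2$, the chirp satisfies $\eta_0(f_a)\ge1/4-10/a$ and $\nu(t)=O(t^{1/(2a+2)})$.*

*In particular, $\sup_f\eta_0(f)=\sup_f\eta_1(f)=1/4$, and neither supremum is attained.*

### 3.1 A spectral bound for the first-moment program

At noise $1/4$ the allocation program has a quadratic lower bound, which can be averaged using Hermite expansions.

**Lemma 3.2 (Quadratic allocation inequality).** *For every Borel $D\subseteq\mathbb R^k$, with $q=\mathbb P(D)$ and $\mu=\mathbb E[GD]$,*
$$M_{1,1/4}(D)\ge q(1-q)-\tfrac12\|\mu\|^2.$$

The proof is in Appendix A.2.

*Proof of Theorem 3.1, parts 1 and 2.* Rotate a Gaussian vector to an independent copy in $n$ equal steps. The union bound gives $n\,\nu(-\log\cos\frac{\pi}{2n})\ge\frac12\operatorname{Var}f$. Since $\nu$ is increasing, for some $c_f>0$,
$$\nu(t)\ge c_f\sqrt t\qquad(0<t\le1). \tag{3.1}$$

Let $w_n$ be the Hermite weight of $f$ at degree $n$, so $\nu(t)=\frac12\sum_n w_n(1-e^{-nt})$. Take $A=e^{-t}I$, and let $P_t$ be the Ornstein–Uhlenbeck semigroup. The conditional disagreement set has
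$$q=\tfrac12(1-fP_tf),\qquad \mu=-\tfrac12\sqrt{e^{2t}-1}\;f\,\nabla P_tf.$$
Hence $\mathbb Eq=\nu(t)$, $2\mathbb E[q(1-q)]=\nu(2t)$, and $\mathbb E\|\mu\|^2=\frac14(e^{2t}-1)\sum_n nw_ne^{-2nt}$. Lemma 3.2 yields
$$J_1(e^{-t}I;\tfrac14)\ge\frac14\sum_{n\ge1}w_nb_n(t),\qquad b_n(t)=e^{-2nt}\big[2(e^{nt}-1)-n(e^{2t}-1)\big].$$

Here $b_1=-(1-e^{-t})^2\ge-t^2$. For $n\ge2$ the bracket has nonnegative Taylor coefficients, so $b_n\ge n(n-2)t^2e^{-2nt}$. Thus $b_n\ge\frac13n^2t^2e^{-2nt}-2t^2$ for all $n\ge1$, and
$$J_1(e^{-t}I;\tfrac14)\ge\frac{t^2}{6}\big(|\nu''(2t)|-3\big). \tag{3.2}$$
By (3.1), $|\nu''(t)|\ge\nu'(t)\to\infty$ as $t\downarrow0$. So (3.2) is positive for small $t$. Continuity in $\eta$ proves part 1.

For part 2, suppose $J_1\le0$ everywhere at $\eta=1/4-\beta$. We show that $s\le800\beta$. Since $s\le1/2$ by (3.1), we may assume $800\beta<2/3$. Scaling an allocation gives $M_{1,\eta}\ge4\eta M_{1,1/4}$, and therefore
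$$J_1(e^{-t}I;\tfrac14)\le(\beta/\eta)\,\nu(t)\le8\beta\,\nu(2t).$$
With (3.1) and (3.2), this gives $t^2|\nu''(t)|\le200\beta\,\nu(t)$ for small $t$. The local exponent $g=t\nu'/\nu$ then satisfies
$$tg'=g(1-g)+t^2\nu''/\nu\ge g(1-g)-200\beta.$$
The right side is at least $60\beta$ when $800\beta\le g\le2/3$.

By (3.1), $g\le2/3$ at arbitrarily small $t$. As $t$ decreases from such a point, $g$ falls at rate at least $60\beta$ in $\log(1/t)$ until it is at most $800\beta$, and it cannot cross that level again. Hence $\nu(t)=\Omega(t^{800\beta})$, which gives $s\le800\beta$. ∎

### 3.2 Finite perimeter cannot improve on a halfspace

For independent scalar Gaussians $U,G$, put $U'=U\cos\theta+G\sin\theta$. For every level $v$,
$$\mathbb P(v\text{ lies between }U\text{ and }U')\le\frac\theta\pi e^{-v^2/2}\le\theta\varphi(v). \tag{3.3}$$
Indeed, $(U,G)$ must have radius at least $|v|$, and a uniformly placed arc of angle $\theta$ must then contain one of two points on its circle.

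*Proof of Theorem 3.1, part 3.* Put $K_j(\eta)=\int_0^\infty\Psi_{j,\eta}(\{G<-u\})\,du$. By [Che26, Section 3.1 and Theorem D.2], $K_0>0$ exactly above $\eta_c$, and $K_1>0$ exactly above $\eta_\dagger$.

First let $f$ be a step function on $\mathbb R$ with finite jump set $S$. Write $U=v+\theta u$, where $v$ is the nearest jump. As $\theta\downarrow0$, the disagreement set tends to a half-line of mass $\overline\Phi(|u|)$. For small $\theta$ its mass is at most $\mathbb P(|G|\ge|u|/2-1)$. Dominated convergence gives
$$\lim_{\theta\downarrow0}J_j(\cos\theta;\eta)/\theta=2K_j(\eta)\sum_{v\in S}\varphi(v).$$
This extends to locally finite $S$ with a convergent sum. By (3.3), deleting the jumps outside $[-L,L]$ changes $J_j/\theta$ by at most $\sum_{|v|>L}\varphi(v)$.

In rank $k$, choose a coordinate on which $f$ depends, say the first. By the slicing theorem for functions of bounded variation [AFP00, Section 3.11], almost every line in that direction carries a step function with a locally finite jump set $S$. Finite Gaussian perimeter gives $0<\mathbb E\sum_{v\in S}\varphi(v)<\infty$, where the expectation is over the other coordinates.

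For $A=\operatorname{diag}(\cos\theta,1,\dots,1)$, the program $J_j$ is the average of the programs on these lines. Each is at most $\theta\sum_S\varphi(v)$ in absolute value by (3.3). So $J_j/\theta$ converges to a positive multiple of $K_j(\eta)$. ∎

### 3.3 An extremal example: the chirp

A competitor at any angle scrambles the chirp on a central interval, where the conditional disagreement is close to $1/2$. Noise below $1/4$ cannot make the competitor better there. For large $a$, only a small fraction of the disagreement lies outside this interval.

*Proof of Theorem 3.1, part 4.* The rule is even and $J_0(\pm1;\eta)=0$, so take $A=\cos\theta$ with $0<\theta\le\pi/2$. Put
$$\sigma=\sin\theta,\qquad L=a\sigma^{1/(a+1)},\qquad p=\mathbb P(|U|\le L)\ge2L\varphi(L).$$
Then $\sigma/L\le1/a$. Let $q(u)$ be the conditional disagreement probability.

*Inside the interval.* Let $F(v)=\int_0^vf_a$. For $v>0$, substitution gives
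$$F(v)=\int_{(a/v)^a}^\infty(-1)^{\lfloor y\rfloor}y^{-(a+1)/a}\,dy.$$
The integral of $(-1)^{\lfloor y\rfloor}$ over any interval is at most one in absolute value. The second mean value theorem therefore gives $|F(v)|\le|v/a|^{a+1}=\sigma|v/L|^{a+1}$. By Gaussian integration by parts,
$$|1-2q(u)|=\frac{|\mathbb E[G\,F(u\cos\theta+\sigma G)]|}{\sigma}\le\mathbb E\Big[|G|\Big(\frac{|u|}L+\frac{|G|}a\Big)^{a+1}\Big].$$
Conditional on $|U|\le L$, the variable $|U|/L$ is stochastically smaller than a uniform variable on $[0,1]$. Hence
$$\mathbb E\big[|1-2q(U)|\ \big|\ |U|\le L\big]\le\frac{\mathbb E[|G|(1+|G|/a)^{a+2}]}{a+2}\le\frac{\mathbb E[|G|e^{2|G|}]}a\le\frac{30}a.$$

*Outside the interval.* If $|U|>L$, disagreement requires crossing $\pm L$ or a jump of absolute value at least $L$. There are at most $(a/L)^a=L/(a\sigma)$ such jumps on each side, and this bound is at least one. By (3.3) and $\theta\le\pi\sigma/2$,
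$$\mathbb E[q(U);|U|>L]\le\frac{4L}{a\sigma}\,\theta\varphi(L)\le\frac{\pi p}a.$$

Bound $2\min\{\eta,q\}-q$ by $2\eta-q$ inside the interval and by $q$ outside. This gives
$$J_0(\cos\theta;\eta)\le p\,(2\eta-\tfrac12+20/a),$$
which is nonpositive for $\eta\le1/4-10/a$. The total disagreement is $O(p)=O(\sigma^{1/(a+1)})$, and $\sigma^2\le2t$ when $\cos\theta=e^{-t}$. This proves the bound on $\nu$. ∎

## 4 The Ceiling for Arbitrary Classes

The chirp might suggest that another class, or another feature law, could pass $1/4$ with a constant sample size. This is impossible unless the entropy is bounded.

**Theorem 4.1 (Universal square-root obstruction).** *Let $\mathcal H$ be any class under any known feature law. Let $1/4<\eta\le1/3$, $\kappa=4\eta-1$, and $0<r\le1$. If $H(r)\ge64/(\kappa r)^2$ and $\varepsilon\le\kappa r/18$, then*
$$m_V(\mathcal H,\eta,\varepsilon)\ge\tfrac18\sqrt{H(r)}.$$

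Larger noise levels are covered by monotonicity. The condition $\eta>1/4$ cannot be relaxed even to equality. Distinct parities on the uniform cube disagree with probability $1/2$, so no other parity improves on a parity $h$ by more than $2R(h)-1/2$. At $\eta=1/4$, a risk estimate from $O(\varepsilon^{-2})$ examples therefore verifies this class. The square root is also optimal at every noise level, since unions of $n$ intervals can be verified with $O_\varepsilon(\sqrt n)$ examples [MS26].

### 4.1 A subgaussian prior on every packing

**Lemma 4.2.** *Let $v_1,\dots,v_n$ lie in the unit ball of a Hilbert space, with $H=\log n>0$. There is a probability vector $\pi$, with $\max_i\pi_i\le e^{-H/2}$ and mean $c=\sum_i\pi_iv_i$, such that for every $u$,*
$$\mathbb E_{i\sim\pi}\,e^{\langle u,v_i-c\rangle}\le e^{\|u\|^2/(2H)}.$$
*In particular, $\operatorname{Var}_\pi\langle u,v_i\rangle\le\|u\|^2/H$.*

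*Proof.* The function $Z(c)=\sum_ie^{-H\|v_i-c\|^2/2}$ attains its maximum in the span of the points. Let $c$ be a maximizer and put $\pi_i=e^{-H\|v_i-c\|^2/2}/Z(c)$. The bound on the atoms follows from $Z(c)\ge Z(0)\ge e^{H/2}$. Moreover,
$$\mathbb E_\pi\, e^{\langle u,v_i-c\rangle-\|u\|^2/(2H)}=\frac{Z(c+u/H)}{Z(c)}\le1.$$
Expanding at $u=0$ identifies the mean and bounds the variance. ∎

### 4.2 From a prior to an obstruction

**Lemma 4.3 (Null simulation).** *Fix an anchor $h_0\in\mathcal H$ and $\Gamma>0$. Let $\pi$ be a prior on finitely many pairs $(h_i,e_i)$, with $h_i\in\mathcal H$ and $0\le e_i(X)\le1$. Define*
$$g_i=\mathbb E[(2e_i-1)\mathbf 1\{h_i\ne h_0\}],\qquad K_{ij}=\frac{\mathbb E[(e_i-\eta)(e_j-\eta)]}{\eta(1-\eta)}.$$
*Suppose $\pi(g_i\ge\Gamma)\ge3/4$ and $\varepsilon\le(1-2\eta)\Gamma/3$. If an integer $m\ge0$ satisfies $\mathbb E\,e^{mK_{ij}}\le5/4$ for independent $i,j\sim\pi$, then $m_V>m$.*

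*Proof.* Let $Q$ flip $h_0(X)$ with probability $\eta$, and let $P_i$ flip it with probability $e_i(X)$. Under $P_i$ we have $R(h_0)-R(h_i)=g_i$. Run an $m$-example verifier against the honest prover for $Q$, whose examples are always drawn from $Q$. Consider the event that the output is within disagreement $\varepsilon/(1-2\eta)$ of $h_0$.

Under $Q$, excess risk equals $(1-2\eta)\Delta(h,h_0)$, so the event has probability at least $3/4$. Under $P_i$ with $g_i\ge\Gamma$, such an output has excess risk at least $2\Gamma/3>\varepsilon$. Its probability under the mixture is therefore at most $\frac14+\frac34\cdot\frac14=\frac7{16}$. The two sample laws must have total variation distance at least $5/16$.

On the other hand, $\mathbb E_Q[\frac{dP_i}{dQ}\frac{dP_j}{dQ}]=1+K_{ij}$. The mixture thus has chi-square divergence $\mathbb E(1+K_{ij})^m-1\le1/4$ from $Q^{\otimes m}$. Its total variation distance is at most $1/4$, a contradiction. ∎

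*Proof of Theorem 4.1.* Take an $r$-separated set $\{h_i\}$ of logarithmic size $H=H(r)$. If $H(r)$ is infinite, use arbitrarily large finite subsets. Apply Lemma 4.2 to $v_i=\mathbf 1\{h_i=1\}\in L^2$, and call the mean $p(x)$.

For an anchor $h_0$ in the set, put $D_i=\mathbf 1\{h_i\ne h_0\}$ and $q=\mathbb E_\pi D_i$. Then $D_i-q=-h_0(v_i-p)$. Define
$$\lambda=\min\Big\{\frac\eta q,\frac{1-\eta}{1-q}\Big\}\le1,\qquad e_i=\eta+\lambda(D_i-q)\in[0,1].$$
Where $D_i=1$ we have $e_i=\min\{\eta/q,1\}$. Thus $g_i$ is the inner product of $D_i$ with a fixed function bounded by one, and
$$\mathbb E_\pi g_i=\mathbb E[2\min\{\eta,q\}-q],\qquad\operatorname{Var}_\pi g_i\le1/H.$$

Now draw the anchor from $\pi$. At each $x$, the value of $q$ is $p$ with probability $1-p$, and $1-p$ otherwise. The average gain at $x$ is
$$2p(1-p)\Big[\min\Big\{\frac\eta p,1\Big\}+\min\Big\{\frac\eta{1-p},1\Big\}-1\Big]\ge2\kappa\,p(1-p).$$
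To see the inequality, note that the two minima sum either to $\eta/(p(1-p))\ge4\eta$ or to at least $1+\eta\ge4\eta$. Also,
$$\mathbb E[2p(1-p)]=\mathbb E_{i,j}\Delta(h_i,h_j)\ge r(1-e^{-H/2})\ge3r/4.$$
So some anchor has $\mathbb E_\pi g_i\ge3\kappa r/4$. Chebyshev's inequality gives $\pi(g_i\ge\kappa r/2)\ge3/4$.

Finally, $K_{ij}=\langle v_i-p,\lambda^2(v_j-p)\rangle/(\eta(1-\eta))$. Conditional on $j$, Lemma 4.2 bounds $\mathbb Ee^{mK_{ij}}$ by $\exp\{(16m/3)^2/(2H)\}$. For $m=\lfloor\sqrt H/8\rfloor$ this is at most $e^{2/9}<5/4$. Apply Lemma 4.3 with $\Gamma=\kappa r/2$. ∎

## 5 Verification under Arbitrary Frame Constraints

For Gaussian projection rules, a little more noise raises the bound from $\sqrt H$ to $H$, with no assumption on which frames are allowed.

**Theorem 5.1 (Verification costs as much as learning).** *Fix a totally bounded family $\mathcal F$, a scale $0<r\le1$, and $\eta_\star<\eta<1/2$. There is $c=c(\mathcal F,\eta,r)>0$ such that, for every $d$, every $\mathcal H\subseteq\mathcal H_{\mathcal F,d}$, and every $\varepsilon\le(1-2\eta)(\eta-\eta_\star)r/6$,*
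$$m_V(\mathcal H,\eta,\varepsilon)\ge c\,H(r).$$
*Conversely, for every $\eta<\eta_\star$ there are classes of homogeneous halfspaces with $H(1/3)=\Theta_\eta(d)$ and $m_V=O_{\eta,\varepsilon}(\sqrt d)$ at every fixed accuracy.*

### 5.1 A sharp inequality for a set and its complement

We will choose the anchor and the competitor as two nearly independent perturbations of a common center. Their gain is governed by the following inequality.

**Lemma 5.2 (Two-sided allocation inequality).** *For every Borel $D\subseteq\mathbb R^k$ of Gaussian measure $p$ and every $\eta\in[\eta_\star,1/2)$,*
$$(1-p)M_{1,\eta}(D)+p\,M_{1,\eta}(D^c)\ge(1+\eta-\eta_\star)\,p(1-p).$$
*A homogeneous halfspace gives equality at $\eta=\eta_\star$.*

The proof is in Appendix A.3.

### 5.2 Concealment inside a packing of frames

*Proof of the lower bound in Theorem 5.1.* Put $H=H(r)$, $\kappa=\eta-\eta_\star$ and $\xi=\kappa r/24$. Choose $\sigma>0$ with $\omega_{\mathcal F}(3\sigma\sqrt k)\le\xi$. If $H>0$, at least one example is needed, because no output is correct for two noiseless targets at distance $r>2\varepsilon$. After decreasing $c$, we may therefore assume that $H$ is large. All $o(1)$ terms below vanish as $H\to\infty$, uniformly in $d$ and $\mathcal H$.

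*The prior and the anchor.* Cover $\mathcal F$ by finitely many balls of radius $\xi$. At least $e^{H/2}$ members $h_i$ of an $r$-packing have rules within $\xi$ of one $f\in\mathcal F$. Apply Lemma 4.2 to their frames $W_i/\sqrt k$. This gives a prior $\pi$ with atoms at most $e^{-H/4}$ and a mean matrix $C$ such that
$$\mathbb E_\pi\, e^{\langle V,W_i-C\rangle}\le e^{\tau\|V\|_F^2/2}\quad\text{for all }V,\qquad\tau=2k/H. \tag{5.1}$$
As an average of frames, $C$ is a contraction. Put $S=C^\top X$ and $B=(I-C^\top C)^{1/2}$.

For an orthogonal projection $\Pi$ of rank at most $2k$, (5.1) gives $\mathbb E\|\Pi(W_i-C)\|_F^2\le2k^2\tau$. Let $\Pi_C$ project onto the columns of $C$. Choose the anchor $h_0$ among the $h_i$ with $\|\Pi_C(W_0-C)\|_F^2\le2k^2\tau$. Now let $\Pi$ project onto the columns of $C$ and $W_0$, and put $N_i=(I-\Pi)W_i$.

Call $i$ *good* if $i\ne0$ and $\|\Pi(W_i-C)\|_F^2\le16k^2\tau$. Good indices have probability at least $7/8-e^{-H/4}\ge3/4$. They satisfy
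$$\|W_i-C-N_i\|_F=o(1),\qquad N_i^\top N_i=B^2+o(1).$$

*Hidden coordinates.* The matrix $B$ may be singular, so we regularize with an independent $\zeta\sim N(0,I_k)$. For every $i$, set
$$\Sigma_i=N_i^\top N_i+\sigma^2I,\qquad G_i=\Sigma_i^{-1/2}(N_i^\top X+\sigma\zeta).$$
Then $G_i$ is standard Gaussian and independent of $\Pi X$, hence of $(S,h_0(X))$.

For good $i$, we have $\|\Sigma_i^{1/2}-B\|_{\rm op}\le\|\Sigma_i-B^2\|_{\rm op}^{1/2}\le\sigma+o(1)$. So the $L^2$ distance between $W_i^\top X$ and $S+BG_i$ is at most $2\sigma\sqrt k+o(1)$. Both vectors are orthonormal projections of $(X,\zeta)$, and this distance equals the Frobenius distance between their frames. By (F3),
$$\mathbb P\big(h_i(X)\ne f(S+BG_i)\big)\le2\xi. \tag{5.2}$$
The same construction for $W_0$, with $\Pi_C$ in place of $\Pi$, gives a standard Gaussian $G_*$ independent of $S$ such that
$$\mathbb P\big(h_0(X)\ne f(S+BG_*)\big)\le2\xi. \tag{5.3}$$

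*The gain.* Let $D_{s,y}=\{g:f(s+Bg)\ne y\}$, and let $p(s)=\mathbb P(f(s+BG)=1)$. By (F2), choose jointly Borel allocations $e(s,y,\cdot)$ with zero first moment and objective at least $M_{1,\eta}(D_{s,y})-\xi$. Define
$$e_i(X)=\mathbb E_\zeta\,e(S,h_0(X),G_i).$$
For good $i$, apply in turn (5.2), (5.3) with $|\Psi_{1,\eta}|\le1$, and Lemma 5.2:
$$\begin{aligned}
g_i&\ge\mathbb E\,\Psi_{1,\eta}(D_{S,h_0(X)})-4\xi\\
&\ge\mathbb E\,\Psi_{1,\eta}(D_{S,f(S+BG_*)})-8\xi\\
&\ge\kappa\,\mathbb E[2p(S)(1-p(S))]-8\xi.
\end{aligned}$$
The same two replacements give $r\le\Delta(h_0,h_i)\le\mathbb E[2p(S)(1-p(S))]+4\xi$. Therefore $g_i\ge\kappa r-12\xi=\kappa r/2$.

*The second moment.* In $K_{ij}$, use independent copies of $\zeta$ for $G_i$ and $G_j$. Their cross-covariance has norm at most $\sigma^{-2}\|N_j^\top N_i\|_{\rm op}$. Condition on $\Pi X$ and apply (F4), noting that an allocation has variance at most $\eta(1-\eta)$. For all $i,j$,
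$$K_{ij}\le\sigma^{-4}\|N_j^\top N_i\|_F^2=\sigma^{-4}\|N_j^\top(W_i-C)\|_F^2.$$
Put $t=m/\sigma^4$, and let $\Xi$ be a standard Gaussian $k\times k$ matrix. Since $\|N_j\|_{\rm op}\le1$, (5.1) gives, for $2t\tau<1$,
$$\mathbb E_i\,e^{mK_{ij}}\le\mathbb E_\Xi\mathbb E_i\,e^{\sqrt{2t}\langle N_j\Xi,\,W_i-C\rangle}\le\mathbb E_\Xi\, e^{t\tau\|\Xi\|_F^2}=(1-2t\tau)^{-k^2/2}.$$
This is less than $5/4$ for $m\le\sigma^4H/(20k^3)$. Lemma 4.3 with $\Gamma=\kappa r/2$ completes the proof. ∎

### 5.3 Spherical codes attain the constant

*Proof of the converse in Theorem 5.1.* Fix $\eta<\eta_\star$. For halfspaces, $J_1(0;\eta)=2M_{1,\eta}(\{G<0\})-\frac12$. This vanishes at $\eta_\star$ and is negative below it, by (A.4) in the appendix. By continuity, there is $\delta\in(0,1/2]$ with $J_1(A;\eta)\le0$ for $|A|\le\delta$.

Random selection gives $e^{\Omega(\delta^2d)}$ unit vectors with pairwise inner products in $[-\delta,\delta]$. Let $\mathcal H$ consist of their halfspaces, which are $1/3$-separated.

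Run the square-root protocol of [Che26, Section A.6] with two changes. Require the candidate to lie in $\mathcal H$, and take the coefficient net inside the compact set of frames with overlap $|A|\le\delta$. This set contains every competitor other than the candidate. The soundness proof uses the sign of $J_1$ only at the overlaps of net points, through Lemma A.4 of that paper, so it applies unchanged. The honest prover identifies the target by empirical risk minimization over $\mathcal H$ and then reveals directions as in that protocol. The verifier uses $O_{\eta,\varepsilon}(\sqrt d)$ examples. ∎

## 6 Conclusion

Verification with a sample size independent of class complexity is possible up to Massart noise $1/4$ and no further. Gaussian projection rules approach this limit, but only through roughness. When all rotations are allowed, sublinear verification also ends by $1/4$. Constraints on the frames can extend it to $\eta_\star$, beyond which the cost is that of learning. These statements concern fixed accuracy; we have not optimized the dependence on $\varepsilon$ or on the rank.

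## A Gaussian allocation inequalities

### A.1 The half-line profile

Let $\psi_\eta(p)=M_{1,\eta}(\{G<-u\})$, where $p=\overline\Phi(u)$. This function is continuous and nondecreasing. By [Che26, Lemma D.1], it equals $p$ for $p\le\eta/2$ and $\eta$ for $p\ge(1+\eta)/2$. In between, there are unique $\ell,z>|u|$ with
$$\varphi(\ell)+\varphi(z)=\varphi(u),\qquad\psi_\eta(p)=p-\overline\Phi(\ell)=\eta-\overline\Phi(z). \tag{A.1}$$
In particular, (1.1) says that $\psi_{\eta_\star}(1/2)=1/4$.

**Lemma A.1.** *Every Borel $D$ satisfies $M_{1,\eta}(D)\ge\psi_\eta(\mathbb P(D))$. For $\eta/2<p<(1+\eta)/2$, with $b=\psi_\eta'(p)$ and $y=\varphi(z)/\varphi(u)$,*
$$\psi_\eta''(p)=-\frac{(b-y)^2}{y(1-y)\,\varphi(u)\,(\ell+z)}\le0. \tag{A.2}$$

*Proof.* Let $L=\alpha+\gamma\cdot G$ be an optimal dual in (F2). We have
$$(D-L)_+=(-L)_++D\,[(1-L)_+-(-L)_+],$$
and the bracket is nonincreasing in $L$. Replacing $D$ by a halfspace of equal measure on which $L$ is largest cannot increase the dual objective. Weak duality proves the first claim.

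The roots in (A.1) are smooth in $p$ by the implicit function theorem. Differentiation gives
$$u'=-\frac1{\varphi(u)},\qquad\ell'=-\frac{1-b}{\varphi(\ell)},\qquad z'=\frac b{\varphi(z)},\qquad b(\ell+z)=\ell-u.$$
Differentiating the last identity gives
$$b'(\ell+z)=\frac1{\varphi(u)}-\frac{(1-b)^2}{\varphi(\ell)}-\frac{b^2}{\varphi(z)}.$$
Substitute $\varphi(z)=y\varphi(u)$ and $\varphi(\ell)=(1-y)\varphi(u)$ to obtain (A.2). ∎

### A.2 Proof of the quadratic inequality

Write $\mathsf I(p)=\varphi(\Phi^{-1}(p))$. This is the largest first moment of a standard Gaussian on an event of probability $p$. We need two bounds, the first for every real $b$:
$$\mathsf I(p)\le bp+\mathbb E(G-b)_+,\qquad \mathsf I(p)\ge\varphi(0)-\tfrac53(p-\tfrac12)^2. \tag{A.3}$$
The first follows from $G\le b+(G-b)_+$. For the second, $\mathsf I''=-1/\mathsf I$ shows that $\mathsf I(p)-4\varphi(0)p(1-p)$ is concave and then convex on $[0,1/2]$. It vanishes at both endpoints and has zero derivative at $1/2$, so it is nonnegative. Now use symmetry and $4\varphi(0)<5/3$.

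*Proof of Lemma 3.2.* Write $M=M_{1,1/4}(D)$, and take an optimal allocation $e$ and an optimal dual $(\alpha,\gamma)$. If $\gamma=0$, then $M=\alpha/4+(1-\alpha)q\ge q(1-q)$.

Otherwise put $x=-\gamma\cdot G/\|\gamma\|$, $z=\alpha/\|\gamma\|$ and $\ell_0=(1-\alpha)/\|\gamma\|$. Complementary slackness forces $e=1$ on $\{x>z\}$, $e=0$ on $\{x<-\ell_0\}$, and $e=D$ between them.

*Comparison with a half-line.* The middle set $D_0=D\cap\{-\ell_0<x<z\}$ has mass $\frac14-\overline\Phi(z)$ and $\mathbb E[x;D_0]=-\varphi(z)$. Since $D_0$ is not a left tail, $\mathsf I(\overline\Phi(z))<\mathsf I(\frac14-\overline\Phi(z))$, so $\overline\Phi(z)<1/8$. There is thus $p\in(1/8,5/8)$ with $\psi_{1/4}(p)=\frac14-\overline\Phi(z)$. Its solution $(u,\ell,z)$ of (A.1) has this same $z$.

The interval $(-\ell,-u)$ has the same mass and first moment as $D_0$. If $\ell_0<\ell$, every set of that mass in $\{x>-\ell_0\}$ would have a strictly larger first moment. Hence $\ell\le\ell_0$. Put
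$$s=\mathbb P(D\cap\{x>z\}),\qquad t=\overline\Phi(\ell)-\mathbb P(D\cap\{x<-\ell_0\})\ge0.$$
Summing over the three parts of $D$ gives
$$q=p-t+s,\qquad M=\psi_{1/4}(p)+s,\qquad\|\mu\|\ge-\mathbb E[x;D]\ge\mathsf I(p)-\mathsf I(t)-\mathsf I(s).$$

By concavity, $\psi_{1/4}(p)\ge\frac3{32}+\frac p4$. Therefore
$$M-q(1-q)\ge(q-\tfrac38)^2-\tfrac3{64}+\tfrac t4+\tfrac{3s}4.$$
This proves the lemma unless $t\le3/16$ and $s\le1/16$, which we now assume.

*The remaining estimate.* Minimizing over $q$, with $p=q+t-s$, gives
$$(q-\tfrac38)^2-\tfrac13(p-\tfrac12)^2\ge-\tfrac12(\tfrac18-t+s)^2\ge-\tfrac12(t-\tfrac18)^2-\tfrac s4.$$
Combine this with $\frac12\|\mu\|^2\ge\frac15\|\mu\|-\frac1{50}$ and the second bound in (A.3). It follows that $M-q(1-q)+\frac12\|\mu\|^2$ is at least
$$\Big[\frac{\varphi(0)}5-\frac1{50}-\frac3{64}\Big]+\Big[\frac t4-\frac{\mathsf I(t)}5-\frac{(t-1/8)^2}2\Big]+\Big[\frac s2-\frac{\mathsf I(s)}5\Big].$$

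The first bracket exceeds $0.0129$. For the others use the first bound in (A.3). At $b=5/4,\ 7/4,\ 5/2$, the quantity $\mathbb E(G-b)_+=\varphi(b)-b\overline\Phi(b)$ is less than $0.0506,\ 0.0162,\ 0.0021$, respectively.

- For $t\in[1/16,3/16]$, take $b=5/4$. The second bracket is at least $-0.0506/5-1/512>-0.0121$.
- For $t\in[0,1/16]$, take $b=7/4$. The second bracket is at least $-t/10-0.00324-\frac12(t-\frac18)^2$. This concave function exceeds $-0.0115$ at both endpoints.
- With $b=5/2$, the third bracket exceeds $-0.0005$.

The sum is positive. ∎

### A.3 Proof of the two-sided inequality

*Proof of Lemma 5.2.* For $\eta'<\eta$, put $\lambda=(\eta-\eta')/(1-\eta')$. Replacing an allocation $e$ of mass $\eta'$ by $e+\lambda(1-e)$ gives
$$M_{1,\eta}(D)\ge(1-\lambda)M_{1,\eta'}(D)+\lambda\,\mathbb P(D). \tag{A.4}$$
Apply this to $D$ and $D^c$ with $\eta'=\eta_\star$. Since $\lambda\ge\eta-\eta_\star$, it suffices to treat $\eta=\eta_\star$, which lies in $(0.287,0.288)$.

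Write $\psi=\psi_\eta$. By Lemma A.1 and symmetry, we must show for $0\le x\le1/2$ that
$$F(x)=x^2+(\tfrac12+x)\big[\psi(\tfrac12-x)-\tfrac14\big]+(\tfrac12-x)\big[\psi(\tfrac12+x)-\tfrac14\big]\ge0.$$
The chords of the concave function $\psi$ from $1/2$ to $\eta/2$ and to $(1+\eta)/2$ give
$$\psi(\tfrac12-x)\ge\tfrac14-0.3x\quad(x\le\tfrac{1-\eta}2),\qquad\psi(\tfrac12+x)\ge\tfrac14+0.257x\quad(x\le\tfrac\eta2),$$
and $\psi'(1/2)\le0.3$. Three ranges follow at once.

- If $x\ge(1-\eta)/2$, then $\psi(\frac12-x)=\frac12-x$, so $F(x)=(\frac12-x)\psi(\frac12+x)\ge0$.
- If $\eta/2\le x\le(1-\eta)/2$, then $\psi(\frac12+x)=\eta$. Hence $F(x)\ge0.7x^2-0.187x+0.0185$, which has negative discriminant.
- If $0.05\le x\le\eta/2$, the chords give $F(x)\ge x(0.443x-0.0215)>0$.

For $x\le0.05$ we bound (A.2) on $[0.45,0.55]$. There $|\psi-\frac14|\le0.015$, so $\overline\Phi(z)\in[0.022,0.053]$ and $z\in[1.61,2.02]$. Also $\varphi(u)\in[0.395,0.399]$, which gives $y\in[0.129,0.28]$. Concavity gives
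$$0\le b\le\frac{1/4-\eta/2}{0.45-\eta/2}\le0.35.$$
If $b\le y$, then $(b-y)^2/(y(1-y))\le y/(1-y)<0.39$. If $b\ge y$, this ratio is at most $0.221^2/(0.129\cdot0.871)<0.44$. Since $\varphi(u)(\ell+z)\ge0.395\cdot1.61>0.63$, we obtain $|\psi''|\le0.7$. Taylor's theorem now gives
$$F(x)\ge x^2\big(1-2\psi'(\tfrac12)-0.35\big)\ge0.$$
Equality for a homogeneous halfspace is the identity $\psi(1/2)=1/4$. ∎
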